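# Dynamical stability in place of monotonicity: stabilized Newton methods for variational problems with a definable convex part

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the stabilized Newton method for the variational problem $0\in G(w)+\partial\psi(w)$, where $G$ has a Lipschitz derivative and $\psi$ is convex and definable (for example, the indicator of a polyhedron or of the semidefinite cone). When solutions are not isolated, fast convergence is usually derived from monotonicity or from a second-order condition. We show that a stability property of the associated dynamical system is enough. The property holds whenever the solution set is locally exponentially attracting and, more generally, whenever it is Lipschitz stable and satisfies an error bound. It implies that the subproblems have solutions of the size of the residual. With such steps the method converges locally and quadratically, provided the stabilization parameter is a sufficiently large multiple of the residual. No monotonicity, constraint qualification, strict complementarity or smoothness of the solution set is assumed. For Karush-Kuhn-Tucker systems with a locally unique primal solution, the same property of the augmented Lagrangian dynamics gives quadratic convergence with stabilization in the dual variables only, for any positive multiple of the residual. This contains the quadratic convergence theorem of Fernández and Solodov.

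**Keywords** Stabilized Newton method · variational inequality · nonisolated solutions · projected dynamical system · error bound · o-minimal structure

**Mathematics Subject Classification (2020)** 90C33 · 65K15 · 49M15

## 1 Introduction

Let $G:\mathbb R^q\to\mathbb R^q$ be smooth, and let $\psi:\mathbb R^q\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. This paper concerns the variational problem

$$\text{Find } w\in\mathbb R^q\quad\text{such that}\quad 0\in A(w):=G(w)+\partial\psi(w).\tag{1}$$

We denote its solution set by $\Sigma$ and fix $\bar w\in\Sigma$. Throughout, we assume that

$$G\text{ and }G'\text{ are Lipschitz-continuous with constant }L>0,\ \text{ and }\psi\text{ is definable}.\tag{2}$$

The conditions on $G$ matter only near $\bar w$. "Definable" refers to any fixed o-minimal structure on the real field [4], and the reader may think "semialgebraic". Indicators of polyhedra, second-order cones and semidefinite cones qualify, as do the $\ell_1$ and nuclear norms. The mapping $G$ need not be definable.

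If $\psi$ is an indicator function, (1) is a variational inequality. If $G=f'$, it describes the stationary points of $f+\psi$. Karush-Kuhn-Tucker (KKT) systems also have this form, and their solutions are nonisolated as soon as the multipliers are not unique.

The natural residual of (1) is

$$\sigma(w)=\|\rho(w)\|,\qquad \rho(w)=w-\operatorname{prox}_\psi(w-G(w)).\tag{3}$$

Given a parameter $s>0$, the stabilized Newton method moves from $w$ to $w+d$, where

$$0\in G(w)+G'(w)d+sd+\partial\psi(w+d).\tag{4}$$

This subproblem may have remote solutions. As is customary, we exclude them by requiring

$$\|d\|\le c\,\sigma(w)\tag{5}$$

with a fixed $c$. If $s$ is of order $\sigma(w)$, any such step reduces the residual to $O(\sigma(w)^2)$. The difficulty is to know that (4) has a solution satisfying (5). Fischer [9] isolated this kind of solvability as a separate hypothesis of his convergence theory. It does not follow from an error bound (see Example 1).

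Fischer verified the hypothesis for monotone complementarity problems with an error bound; see [20] for recent results under Hölder error bounds. For KKT systems of optimization problems, stabilizing only the multipliers gives the stabilized sequential quadratic programming method of Wright [22]. Hager [12] proved its fast convergence under the strong second-order sufficient condition. Fernández and Solodov [8] weakened this to the usual second-order condition and extended the method to variational problems. With equality constraints only, noncriticality of the multiplier suffices, but with inequalities it does not guarantee solvable subproblems [14]. Extensions to semidefinite and composite optimization, mainly under second-order sufficiency, are given in [24, 13]. Other fast methods for nonisolated solutions use an error bound on every smooth piece [10], or semismoothness that is uniform along the solution set [3].

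The second-order condition of [8] is carried over from optimization, where it certifies a local minimum. A general variational problem has no objective function, so one may ask what should take the place of local minimality. For an equilibrium model, the natural candidate is stability under the adjustment process

$$-u'(t)\in A(u(t)),\qquad u(0)=w.\tag{6}$$

For a variational inequality, this is the projected dynamical system of [5]. Monotonicity makes the Euclidean distance to each solution a Lyapunov function of (6). The second-order condition does the same for an augmented Lagrangian system (Proposition 4). Stable systems need not have a Lyapunov function of this special form, and we show that the method does not need one.

Write $u(t;w)$ for the solution of (6) and $\nu(w)=\operatorname{dist}(0,A(w))$ for its initial speed. Our hypothesis is the following.

**Stability condition.** *There exist a neighborhood $\mathcal U$ of $\bar w$ and numbers $0<M<T$ such that*

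$$\|u(T;w)-w\|\le M\nu(w)\qquad\forall\,w\in\mathcal U\cap\operatorname{dom}\partial\psi.\tag{7}$$

In words, the mean velocity over one fixed time interval is at most a fixed fraction of the initial speed. This holds, for example, if $\Sigma$ attracts nearby trajectories exponentially. Under (2) and (7) we prove the following.

- Near $\bar w$, subproblem (4) has a solution satisfying (5) for every $s\ge\bar\theta\sigma(w)$, with suitable constants $c$ and $\bar\theta$ (Theorem 1).
- With such steps and $s=\theta\sigma(w)$, $\theta\ge\bar\theta$, the method converges locally and Q-quadratically. The proximal point method converges locally as well, with ratio $O(s)$ for small $s\ge\bar\theta\sigma(w)$ (Theorem 2).
- An error bound holds. For monotone problems, (7) is equivalent to this error bound. For optimization problems whose stationary points near $\bar w$ share one objective value, (7) is equivalent to local minimality together with the Polyak-Łojasiewicz inequality (Theorem 3).

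For KKT systems with a locally unique primal solution, we also prove that the unmodified method of [8] converges quadratically whenever the augmented Lagrangian system satisfies (7) (Theorem 4). This hypothesis is strictly weaker than the second-order condition of [8].

Subproblem (4) is a linearly implicit Euler step for (6) of length $1/s$. This is the viewpoint of pseudo-transient continuation, analyzed in [15] for equations with a nonsingular solution. The length $1/s$ tends to infinity, so the step does not approximate a trajectory in the usual sense.

For an *isolated* solution there is a classical link between stability and solvability. An asymptotically stable equilibrium has index one [16, 11], and solvability under perturbations is what Newton's method needs besides an error bound [1]. A nonisolated solution has no such index. Moreover, bounds on trajectories do not by themselves produce equilibria: there is a flow on $\mathbb R^3$ without rest points whose trajectories have uniformly bounded diameters [17].

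Our argument finds, around every $w$ near $\bar w$, a sphere of radius comparable to $\sigma(w)$ on which the degree can be computed. If no such sphere existed, the obstructing points would form an almost radial curve, and this curve would almost be a trajectory violating (7). Selecting a definable curve of worst points is a device known from the study of gradient flows [18]. The degree argument is of the kind used in [7, Section 2.2].

The results are local, and the constants $c$ and $\bar\theta$ are not explicit. As in [8], the subproblems need not be monotone, and we do not address the cost of solving them. We do not know whether definability of $\psi$ can be dropped.

Section 2 gives sufficient conditions for (7). Section 3 establishes solvability of the subproblems. Section 4 contains the convergence theorem, the error bound and examples. Section 5 treats KKT systems.

As for notation, vector norms are Euclidean and matrix norms are the induced ones. We write $B(w,r)$ for a closed ball, and $\Pi_K$ and $N_K$ for the projection onto a closed convex set $K$ and its normal cone. The distance to the empty set is $+\infty$.

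## 2 Trajectories and the stability condition

The operator $A+LI$ is maximal monotone. Hence, for every $w\in\operatorname{dom}\partial\psi$, system (6) has a unique solution on $[0,\infty)$, and it is Lipschitz on bounded intervals [2, Chapter III].

Since $\operatorname{prox}_\psi$ is nonexpansive, $\sigma$ is Lipschitz with constant $2+L$. If $v\in A(w)$, then $w=\operatorname{prox}_\psi(w+v-G(w))$, and therefore

$$\sigma(w)\le\nu(w).\tag{8}$$

We shall use the following standard comparison estimate.

**Lemma 1** *Let $u$ be a trajectory of (6). Let $y$ be an absolutely continuous curve with $\operatorname{dist}(-y'(t),A(y(t)))\le\varepsilon(t)$ for almost all $t\in[0,t_1]$, where $\varepsilon$ is integrable. Then*

$$\|y(t)-u(t)\|\le e^{Lt}\Big(\|y(0)-u(0)\|+\int_0^t\varepsilon(\tau)\,d\tau\Big)\qquad\forall\,t\in[0,t_1].$$

*Proof* Monotonicity of $A+LI$ gives $\langle y'-u',y-u\rangle\le L\|y-u\|^2+\varepsilon\|y-u\|$ almost everywhere. Gronwall's inequality completes the proof. □

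Taking $y$ constant, we obtain

$$\|u(t;w)-\hat w\|\le e^{Lt}\|w-\hat w\|\quad\forall\,\hat w\in\Sigma,\qquad\|u(t;w)-w\|\le te^{Lt}\nu(w).\tag{9}$$

By the first inequality, (7) depends only on the data near $\bar w$. Thus a mapping whose derivative is Lipschitz only near $\bar w$ may be multiplied by a cutoff function to meet (2). We do so without further comment.

**Proposition 1** *Each of the following conditions, required for all $w\in\operatorname{dom}\partial\psi$ near $\bar w$ with some positive constants, implies (7).*

*(a) The error bound*

$$\operatorname{dist}(w,\Sigma)\le\kappa\,\nu(w)\tag{10}$$

*holds, and $\Sigma$ is Lipschitz stable, that is,*

$$\|u(t;w)-w\|\le M_1\operatorname{dist}(w,\Sigma)\qquad\forall\,t\ge0.\tag{11}$$

*(b) $\Sigma$ is exponentially attracting: $\operatorname{dist}(u(t;w),\Sigma)\le M_2e^{-\alpha t}\operatorname{dist}(w,\Sigma)$ for all $t\ge0$.*

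*(c) The error bound (10) holds, and*

$$\langle v,w-\hat w\rangle\ge0\qquad\text{for all }v\in A(w)\text{ and all }\hat w\in\Sigma\text{ near }\bar w.\tag{12}$$

*(d) $G=f'$ near $\bar w$, and $\varphi=f+\psi$ satisfies*

$$0\le\varphi(w)-\varphi(\bar w)\le\kappa\,\nu(w)^2.\tag{13}$$

*Proof* (a) Take $M=M_1\kappa$ and any $T>M$.

(b) For an integer $j\ge0$, compare the trajectory with a solution nearest to $u(j;w)$. By Lemma 1, on $[j,j+1]$ the trajectory stays within $(1+e^L)M_2e^{-\alpha j}\operatorname{dist}(w,\Sigma)$ of $u(j;w)$. Summation over $j$ gives (11). Next choose $t_1>0$ with $M_2e^{-\alpha t_1}\le1/2$. By (9),

$$\operatorname{dist}(w,\Sigma)\le t_1e^{Lt_1}\nu(w)+\tfrac12\operatorname{dist}(w,\Sigma).$$

This gives (10), so (a) applies.

(c) Let $\hat w$ be a solution nearest to $w$. The distance from $u(t;w)$ to $\hat w$ does not increase while the trajectory is in the neighborhood where (12) holds. If $w$ is close to $\bar w$, the trajectory therefore never leaves that neighborhood. Thus (11) holds with $M_1=2$, and (a) applies.

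(d) Fix $T>2\kappa$. By (9), if $w$ is close to $\bar w$, then (13) holds along the trajectory up to time $T$. The function $E(t)=\varphi(u(t))-\varphi(\bar w)$ is absolutely continuous and satisfies $E'=-\|u'\|^2$ almost everywhere [2, Lemma 3.3]. Also $\|u'\|\ge\nu(u)\ge\sqrt{E/\kappa}$. Hence $\|u'\|\le-2\sqrt\kappa\,(\sqrt E)'$ while $E>0$, and $u$ is constant once $E=0$. The length of the trajectory on $[0,T]$ is thus at most $2\sqrt{\kappa E(0)}\le2\kappa\nu(w)$. □

Condition (12) holds for every monotone problem. Condition (13) is the Polyak-Łojasiewicz inequality at a local minimizer, and the length estimate in (d) is the classical argument of Łojasiewicz (see [18]). Conditions (a) and (b) involve neither a sign condition nor an objective function.

## 3 Solvability of subproblems

We need the following facts about o-minimal structures [4, Section 4].

- Sets described by first-order formulas in definable data are definable. In particular, so is the graph of $\partial\psi$.
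- A definable family of nonempty sets has a definable selection.
- A definable function of one variable is $C^1$, with locally constant sign, outside a finite set.
- In a definable family of finite sets, the cardinalities are bounded.

They imply that a definable set which meets many concentric spheres contains a long, almost radial arc. It is important that this holds uniformly in parameters.

**Lemma 2** *Let $\{E_p\}$ be a definable family of subsets of $\mathbb R^q\times\mathbb R$, and let $\eta>0$ and $\Gamma>1$. There exists $\Lambda>1$ with the following property. Suppose that $p$ and $a>0$ are such that, for every $r\in[a,\Lambda a]$, the set $E_p$ contains a point $(d,s)$ with $\|d\|=r$. Then there are an interval $[b,\Gamma b]\subset[a,\Lambda a]$ and a $C^1$ curve $r\mapsto(d(r),s(r))\in E_p$ on this interval such that*

$$\|d(r)\|=r,\qquad\|d'(r)-d(r)/r\|\le\eta.\tag{14}$$

*Proof* For $r>0$ select, definably in $(p,r)$, a point $(d(r),s(r))\in E_p$ with $\|d(r)\|=r$. Use $(0,0)$ when there is no such point. Put $e(r)=d(r)/r$. Then $\|e\|\le1$, and $d'-d/r=re'$ wherever $d$ is differentiable.

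Call $r$ regular if, on some neighborhood of $r$, the selection is $C^1$ and each of the functions $e_1',\dots,e_q'$ and $r\|e'\|-\eta$ has constant sign (zero counts as a sign). The nonregular points form a definable family of finite sets. Hence they divide $(0,\infty)$ into at most $N$ open intervals, with $N$ independent of $p$.

On each of these intervals every coordinate of $e$ is monotone, so $\int\|e'\|\,dr\le2q$. If $r\|e'\|>\eta$ on the interval, then each of its subintervals $(r_1,r_2)$ satisfies $\eta\log(r_2/r_1)\le2q$.

Set $\Gamma_1=2\max\{\Gamma,\exp(2q/\eta)\}$ and $\Lambda=\Gamma_1^N$. One of the intervals meets $(a,\Lambda a)$ in an interval $(r_1,r_2)$ with $r_2/r_1\ge\Gamma_1$. By the preceding paragraph, $r\|e'\|\le\eta$ there. Any $[b,\Gamma b]\subset(r_1,r_2)$ has the required properties. □

The next proposition is the main step. It provides a sphere on which (4) has no solutions, even approximate ones, simultaneously for all admissible $s$.

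**Proposition 2** *Assume (2) and (7). There exist $\eta,\delta>0$ and $\Lambda>1$ such that the following holds with $\theta_0=L\Lambda/(2\eta)$. Whenever $\|w-\bar w\|\le\delta$, $0<a\le\delta$ and $a\ge2\sigma(w)$, there is $R\in[a,\Lambda a]$ for which*

$$\operatorname{dist}\big(0,\,G(w)+G'(w)d+sd+\partial\psi(w+d)\big)>\eta sR\qquad\text{if }\|d\|=R\text{ and }s\ge\theta_0a.\tag{15}$$

*Proof* Since $M<T$, we can choose $\eta\in(0,1/6]$ such that $3\eta e^{LT}<1$ and

$$M':=\frac{(1+2\eta)M}{1-3\eta e^{LT}}<T.$$

Put

$$L_1=6L+3,\qquad\Gamma=\frac{2Te^{2L_1T}}{T-M'}.$$

For $p=(w,v,J,s_0)\in\mathbb R^q\times\mathbb R^q\times\mathbb R^{q\times q}\times\mathbb R$, define

$$E_p=\big\{(d,s)\ \big|\ s\ge s_0,\ \ \|v+Jd+sd+\xi\|\le\eta s\|d\|\ \text{ for some }\xi\in\partial\psi(w+d)\big\}.$$

This family is definable, since it does not involve $G$. Let $\Lambda$ be given by Lemma 2, and choose $\delta$ so that $B(\bar w,(1+\Lambda)\delta)\subset\mathcal U$. By the definition of $\theta_0$,

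$$\|G(w+d)-G(w)-G'(w)d\|\le\tfrac L2\|d\|^2\le\eta s\|d\|\qquad\text{if }\|d\|\le\Lambda a\text{ and }s\ge\theta_0a.\tag{16}$$

Suppose that, for some admissible $w$ and $a$, no $R\in[a,\Lambda a]$ satisfies (15). Then Lemma 2 applies with $p=(w,G(w),G'(w),\theta_0a)$. It yields a curve $(d(r),s(r))\in E_p$, $r\in[b,\Gamma b]$, satisfying (14).

*Step 1: $s(r)\le L_1$.* Fix $r$, and write $G(w)+G'(w)d+sd+\xi=\zeta$ with $\xi\in\partial\psi(w+d)$ and $\|\zeta\|\le\eta sr$. By (3), the vector $\rho=\rho(w)$ satisfies

$$\rho-G(w)\in\partial\psi(w-\rho),\tag{17}$$

and $\|\rho\|\le a/2\le r/2$. Monotonicity of $\partial\psi$ gives

$$0\le\langle\zeta-G'(w)d-sd-\rho,\ d+\rho\rangle\le-\frac{sr^2}2+\Big(\eta sr+Lr+\frac r2\Big)\frac{3r}2.$$

Since $\eta\le1/6$, it follows that $s\le6L+3$.

*Step 2: the curve is almost a trajectory.* Let $r(t)$ solve

$$r'=s(r)\,r,\qquad r(0)=b.$$

We have $0<\theta_0a\le s(r)\le L_1$. Hence $r(t)$ increases and reaches $\Gamma b$ at a finite time $t_*$. Since $\Gamma>e^{2L_1T}$, we have $t_*>2T$. Moreover,

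$$r(T)\le be^{L_1T},\qquad r(t_*-T)\ge\Gamma be^{-L_1T}.\tag{18}$$

Put $y(t)=w+d(r(t))$, a point of $\mathcal U\cap\operatorname{dom}\partial\psi$. Along this curve $\|sd\|=r'$, and (14) gives $\|y'-sd\|\le\eta r'$. The definition of $E_p$ and (16) give $\operatorname{dist}(-sd,A(y))\le2\eta r'$. Therefore

$$\nu(y(t))\le(1+2\eta)\,r'(t),\qquad\operatorname{dist}(-y'(t),A(y(t)))\le3\eta\,r'(t).\tag{19}$$

*Step 3: the contradiction.* Fix $t\in[0,t_*-T]$, and compare $y(t+\cdot)$ with the trajectory that starts at $y(t)$. Since $\|y-w\|=r$, Lemma 1 together with (7) and (19) yields

$$\begin{aligned}r(t+T)-r(t)&\le\|y(t+T)-u(T;y(t))\|+\|u(T;y(t))-y(t)\|\\&\le3\eta e^{LT}\big(r(t+T)-r(t)\big)+(1+2\eta)M\,r'(t).\end{aligned}$$

Thus $r(t+T)-r(t)\le M'r'(t)$. Integrating over $[0,t_*-T]$ and using that $r$ is increasing, we obtain

$$T\,r(t_*-T)-T\,r(T)\le\int_{t_*-T}^{t_*}r(t)\,dt-\int_0^Tr(t)\,dt\le M'\,r(t_*-T).$$

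Hence $(T-M')\,r(t_*-T)\le T\,r(T)$. By (18), this implies $\Gamma\le Te^{2L_1T}/(T-M')=\Gamma/2$, which is impossible. □

Let $w$, $a$ and $R$ be as in Proposition 2, and let $H:B(0,R)\to\mathbb R^q$ be continuous. The solutions of

$$0\in H(d)+\partial\psi(w+d)\tag{20}$$

are the zeros of the continuous mapping $d\mapsto w+d-\operatorname{prox}_\psi(w+d-H(d))$. If none of them has norm $R$, we write $\deg H$ for the Brouwer degree of this mapping on the open ball of radius $R$. The degree is invariant under homotopies of $H$ along which (20) has no solution of norm $R$. If it is nonzero, (20) has a solution in the ball [7, Section 2.1].

**Proposition 3** *In the setting of Proposition 2, let $s\ge\theta_0a$, and let $H$ be continuous with*

$$\|H(d)-G(w)-G'(w)d-sd\|\le\eta sR\qquad\text{whenever }\|d\|=R.$$

*Then (20) has no solution of norm $R$, and $\deg H=1$.*

*Proof* Write $H_s(d)=G(w)+G'(w)d+sd$ and $\hat s=\max\{s,3L+1\}$. By (15), no solution of norm $R$ occurs on the segment from $H$ to $H_s$, or on the segment from $H_s$ to $H_{\hat s}$.

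Now consider the homotopy

$$d\mapsto G(w)+d+\tau\big(G'(w)+(\hat s-1)I\big)d,\qquad\tau\in[0,1].$$

Suppose that it has a solution $d$ of norm $R$. By (17), monotonicity of $\partial\psi$ and $\|\rho\|\le R/2$,

$$\begin{aligned}0&\le-\|d+\rho\|^2-\tau\big\langle(G'(w)+(\hat s-1)I)d,\ d+\rho\big\rangle\\&\le-\frac{R^2}4-\tau(\hat s-1-3L)\frac{R^2}2<0,\end{aligned}$$

a contradiction. For $\tau=1$ the homotopy equals $H_{\hat s}$. For $\tau=0$ the mapping that defines the degree is $d\mapsto d+\rho$, which has degree one because $\|\rho\|<R$. □

Along with (4), we can treat the proximal point subproblem

$$0\in G(w+d)+sd+\partial\psi(w+d).\tag{21}$$

**Theorem 1** *Assume (2) and (7). There exist $\bar c,\bar\theta>0$ and a neighborhood $\mathcal V$ of $\bar w$ such that, for every $w\in\mathcal V\setminus\Sigma$ and every $s\ge\bar\theta\sigma(w)$, each of the subproblems (4) and (21) has a solution with $\|d\|\le\bar c\,\sigma(w)$.*

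*Proof* Let $\mathcal V=\{w\in B(\bar w,\delta)\mid2\sigma(w)\le\delta\}$, $\bar c=2\Lambda$ and $\bar\theta=2\theta_0$. Apply Propositions 2 and 3 with $a=2\sigma(w)$. For (4), take $H=H_s$. For (21), take $H(d)=G(w+d)+sd$ and use (16). □

## 4 Convergence results and an error bound

Fix $c\ge\bar c$ and write $\sigma_k=\sigma(w^k)$. We consider the iteration

$$w^{k+1}=w^k+d^k,\qquad d^k\text{ solves (4) for }(w,s)=(w^k,s_k),\qquad\|d^k\|\le c\,\sigma_k,\tag{22}$$

which stops if $\sigma_k=0$.

**Theorem 2** *Assume (2) and (7), and let $c\ge\bar c$. If $w^0$ is close enough to $\bar w$, then (22) is well defined for every choice of parameters with*

$$\bar\theta\sigma_k\le s_k\le1/(4c).\tag{23}$$

*Every sequence so generated stops at, or converges to, some $w^*\in\Sigma$, and*

$$\|w^k-w^*\|\le2c\,\sigma_k,\qquad\|w^{k+1}-w^*\|\le Cs_k\|w^k-w^*\|,\tag{24}$$

*where $C$ does not depend on the sequence. In particular, for $w^0$ close enough to $\bar w$:*

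*(i) if $s_k=\theta\sigma_k$ with fixed $\theta\ge\bar\theta$, the convergence is Q-quadratic;*

*(ii) if $s_k=\sigma_k^\tau$ with fixed $\tau\in(0,1)$, the convergence has Q-order at least $1+\tau$.*

*The same assertions hold when (4) is replaced by (21).*

*Proof* Take $w^0$ so close to $\bar w$ that

$$\sigma_0\le\min\{1/(2Lc^2),\,1/(4c\bar\theta)\},\qquad B(w^0,2c\sigma_0)\subset\mathcal V.$$

Suppose that $w^k\in\mathcal V$ and $0<\sigma_k\le\sigma_0$. Then the interval (23) is nonempty, and a step exists by Theorem 1. For any admissible step of either kind, (8) gives

$$\sigma_{k+1}\le s_k\|d^k\|+\tfrac L2\|d^k\|^2\le\big(cs_k+\tfrac L2c^2\sigma_k\big)\sigma_k\le\sigma_k/2.\tag{25}$$

By induction, the iterates remain in $B(w^0,2c\sigma_0)$, and $\sum_{j\ge k}\|d^j\|\le2c\sigma_k$. Hence they stop at or converge to a point $w^*$ with $\sigma(w^*)=0$, and the first inequality in (24) holds.

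By (23) and (25), $\sigma_{k+1}\le(c+Lc^2/(2\bar\theta))s_k\sigma_k$. Together with $\sigma_k\le(2+L)\|w^k-w^*\|$ and the first inequality in (24), this proves the second. Finally, the choices in (i) and (ii) satisfy (23) when $\sigma_0$ is small, and the stated rates follow from (24) and the bound on $\sigma_k$. □

If one uses rule (ii) and a solution of (4) of least norm, neither $\bar\theta$ nor $\bar c$ has to be known.

We next show that (7) implies an error bound, and that it reduces to familiar assumptions in the classical settings.

**Theorem 3** *Assume (2).*

*(i) If (7) holds, then $\operatorname{dist}(w,\Sigma)\le2\bar c\,\sigma(w)$ for all $w$ near $\bar w$.*

*(ii) If (11) or (12) holds near $\bar w$, in particular if $G$ is monotone, then (7) is equivalent to the error bound (10).*

*(iii) If $G=f'$ near $\bar w$ and $\varphi=f+\psi$ is constant on $\Sigma$ near $\bar w$, then (7) is equivalent to (13).*

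*Proof* For (i), apply Theorem 2 with $w^0=w$ and $c=\bar c$. Assertion (ii) follows from (i), (8) and Proposition 1.

For (iii), by Proposition 1 it remains to derive (13) from (7). For $y,y'$ near $\bar w$ and $v\in A(y)$, we have

$$\varphi(y')\ge\varphi(y)+\langle v,y'-y\rangle-\tfrac L2\|y'-y\|^2.$$

Apply this in both directions to a point $y$ and a solution nearest to it. Using (i) and (8), we obtain a constant $\kappa$ such that

$$-\kappa\,\sigma(y)^2\le\varphi(y)-\varphi(\bar w)\le\kappa\,\nu(y)^2\tag{26}$$

for all $y\in\operatorname{dom}\partial\psi$ near $\bar w$. This gives the right inequality in (13).

For the left inequality, let $w\in\operatorname{dom}\partial\psi$ be near $\bar w$. We may assume that $\sigma=\sigma(w)>0$. Take $a=2\sigma$, $s=\theta_0a$, and $R$ from Proposition 2. Let $y$ minimize $\varphi+\frac s2\|\cdot-w\|^2$ over $B(w,R)$. Then $0\in A(y)+s'(y-w)$ for some $s'\ge s$, with $s'=s$ if $y$ is interior to the ball. By (15) and (16), $y$ cannot lie on the boundary. Hence $\sigma(y)\le sR=O(\sigma^2)$, and (26) gives

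$$\varphi(y')\ge\varphi(y)-sR^2/2\ge\varphi(\bar w)-O(\sigma^3)\qquad\forall\,y'\in B(w,R).$$

Now take $y'=w-\tau\rho(w)$ with $\tau=\min\{1,1/L\}$. By (17) and convexity of $\psi$,

$$\varphi(y')\le\varphi(w)-\tau\sigma^2+\tfrac L2\tau^2\sigma^2\le\varphi(w)-\tau\sigma^2/2.$$

Thus $\varphi(w)\ge\varphi(\bar w)+\tau\sigma^2/2-O(\sigma^3)>\varphi(\bar w)$ when $w$ is close to $\bar w$. □

The first inequality in (24) itself implies (10). Consequently, near a Lipschitz stable solution set, the error bound is necessary as well as sufficient for the conclusions of Theorem 2.

The first example shows that three natural weakenings of the hypotheses fail.

**Example 1** Let $q=2$, $\psi=0$ and $\bar w=0$. In each case below, $\Sigma=\{w\mid w_2=0\}$ and the error bound holds.

(a) Let $G(w)=(w_2,0)$. The inequality in (7) holds with $M=T$. Subproblem (4) forces $d_2=0$, so the residual never changes. Thus the requirement $M<T$ is sharp.

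(b) Let $G(w)=(w_2,\,w_1^2w_2)$. Along a trajectory, $\beta=u_2-u_1^3/3$ is constant, and $u_1$ converges monotonically to $-(3\beta)^{1/3}$. Hence every solution is stable in the sense of Lyapunov, and every trajectory converges. However, at $w=(0,t)$ with $t\ne0$ and $s=\theta\sigma(w)$, the only solution of (4) has norm $1/\theta$. Thus ordinary Lyapunov stability cannot replace (11).

(c) Let $G(w)=(w_2(1-\beta w_1),\,w_2)$ with $\beta>0$. Then $u_2(t)=e^{-t}w_2$, so $\Sigma$ is exponentially attracting. At $w=(0,t)$ with $t>0$, take $s=\beta t=(\beta/\sqrt2)\sigma(w)$. Subproblem (4) reads $t+d_2=0$, $t+(1+s)d_2=0$, and has no solution. Thus no single value of $\theta$ works for all problems in Theorem 2(i).

The next problem is covered by Theorem 2, although its solution set is neither convex nor smooth.

**Example 2** Let $w=(X,Y)$ be a pair of symmetric matrices, with the Frobenius norm. Let $\psi$ be the indicator of $\{Y\succeq0\}$, and let $\Pi$ be the projection onto the semidefinite cone. Define

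$$G(X,Y)=\big(Y\circ(Y-X),\ Y-X\big),\qquad Y\circ Z=(YZ+ZY)/2.$$

The second component of (1) says that $Y=\Pi(X)$, and then the first component vanishes. So $\Sigma$ is the graph of $\Pi$. At $\bar w=0$ strict complementarity fails.

Along a trajectory put $E=\|Y-\Pi(X)\|$, which lies between $\operatorname{dist}(w,\Sigma)$ and $\sqrt2\operatorname{dist}(w,\Sigma)$. Monotonicity of the normal cone and nonexpansiveness of $\Pi$ give $E'\le-E+\|X'\|$. The first component of $G$ is quadratic and vanishes on $\Sigma$, so $\|X'\|\le E/2$ near the origin. Therefore $E(t)\le e^{-t/2}E(0)$, the matrix $X$ moves by at most $E(0)$, and the trajectory stays near the origin. Proposition 1(b) applies.

Now take $w=(tI,(t+\varepsilon)I)$, $\hat w=(2tI,2tI)\in\Sigma$ and $v=G(w)\in A(w)$, with $t>0$ small and $\varepsilon\downarrow0$. Then $\langle v,w-\hat w\rangle$ is negative and of order $\varepsilon$, while $\|v\|^2$ is of order $\varepsilon^2$. So there is no constant $\beta$ for which $\langle v,w-\hat w\rangle\ge-\beta\|v\|^2$ holds for all nearby $w$ and $\hat w\in\Sigma$. Inequalities of this type underlie the nonmonotone proximal point theories in [21, 6].

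## 5 KKT systems and dual stabilization

Let $F:\mathbb R^n\to\mathbb R^n$, $g:\mathbb R^n\to\mathbb R^m$ and $K\subset\mathbb R^m$. The variational problem with mapping $F$ and constraint $g(x)\in K$ has the KKT system

$$0=\Psi(x,\mu):=F(x)+g'(x)^\top\mu,\qquad\mu\in N_K(g(x)).\tag{27}$$

Let $(\bar x,\bar\mu)$ be a solution, and let $\mathcal M$ be the set of multipliers associated with $\bar x$. We assume that

$$F'\text{ and }g''\text{ are Lipschitz near }\bar x,\ \text{ and }K\text{ is closed, convex and definable}.\tag{28}$$

The residual of (27) is

$$\omega(x,\mu)=\big\|\big(\Psi(x,\mu),\ g(x)-\Pi_K(g(x)+\mu)\big)\big\|.$$

If $\xi\in N_K(z)$, then $z=\Pi_K(z+\xi)$, and hence

$$\omega(x,\mu)\le\|\Psi(x,\mu)\|+2\|g(x)-z\|+\|\mu-\xi\|.\tag{29}$$

Given $\theta>0$, the dually stabilized method moves from $(x,\mu)$ to a solution $(y,\lambda)$ of

$$\begin{aligned}&0=F(x)+\Psi_x'(x,\mu)(y-x)+g'(x)^\top\lambda,\\&\lambda\in N_K\big(g(x)+g'(x)(y-x)-\theta\,\omega(x,\mu)(\lambda-\mu)\big).\end{aligned}\tag{30}$$

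For $K=\mathbb R^m_-$ this is the method of [8]. If in addition $F$ is a gradient, it is stabilized sequential quadratic programming.

To attach dynamics to (27), we introduce a slack variable $z$ and a penalty parameter $\gamma\ge0$. For $w=(x,z,\mu)$, let $\psi$ be the indicator of $\{z\in K\}$, and let

$$G(w)=\Big(\Psi\big(x,\mu+\gamma(g(x)-z)\big),\ \ -\mu-\gamma(g(x)-z),\ \ z-g(x)\Big).\tag{31}$$

Then $w$ solves (1) exactly when $z=g(x)$ and $(x,\mu)$ solves (27). Put $\bar w=(\bar x,g(\bar x),\bar\mu)$. In the optimization case, (6) is the projected descent-ascent flow of the augmented Lagrangian. The parameter $\gamma$ does not appear in the method.

**Theorem 4** *Assume (28). Suppose that all solutions of (27) near $(\bar x,\bar\mu)$ have $x=\bar x$, and that (31) satisfies (7) at $\bar w$ for some $\gamma\ge0$. Let $\theta>0$ be arbitrary.*

*Then there is $c_\theta>0$ such that, for all $(x,\mu)$ near $(\bar x,\bar\mu)$ with $\omega(x,\mu)>0$, subproblem (30) has a solution with*

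$$\|(y-x,\lambda-\mu)\|\le c_\theta\,\omega(x,\mu).$$

*For each $c\ge c_\theta$, every sequence generated by (30) with steps bounded by $c\,\omega$, and started close enough to $(\bar x,\bar\mu)$, stops at or converges Q-quadratically to a point $(\bar x,\mu^*)$ with $\mu^*\in\mathcal M$.*

*Proof* Given $(x,\mu)$ near $(\bar x,\bar\mu)$, write

$$\omega=\omega(x,\mu),\qquad z=\Pi_K(g(x)+\mu),\qquad\zeta=g(x)-z,\qquad w=(x,z,\mu).$$

Then $w$ is near $\bar w$, $\|\zeta\|\le\omega$, and $\mu+\zeta\in N_K(z)$. It follows from (31) that $\sigma(w)\le\nu(w)\le C_1\omega$ for a constant $C_1$. Theorem 3(i) and the local uniqueness of $\bar x$ now give

$$\|x-\bar x\|+\operatorname{dist}(\mu,\mathcal M)=O(\omega(x,\mu)).\tag{32}$$

*Step 1: a family of subproblems.* For $d=(d_x,d_z,d_\mu)$ put

$$\ell=\zeta+g'(x)d_x-d_z,\qquad\lambda=\mu+d_\mu+\gamma\ell,$$

and define

$$H_{s_1,s}(d)=\Big(F(x)+\Psi_x'(x,\mu)d_x+g'(x)^\top\lambda+s_1d_x,\ \ -\lambda+s_1d_z,\ \ -\ell+sd_\mu\Big).$$

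The mapping $H_{s,s}$ differs from $G(w)+G'(w)d+sd$ only in having $\Psi_x'(x,\mu)$ in place of $\Psi_x'(x,\mu+\gamma\zeta)$. Hence, for a constant $C_2$,

$$\|H_{s,s}(d)-G(w)-G'(w)d-sd\|\le C_2\,\omega\|d\|.\tag{33}$$

If $d$ solves (20) with $H=H_{0,s}$, then $\ell=sd_\mu$ and $\lambda-\mu=(1+\gamma s)d_\mu$. Moreover, $\lambda\in N_K(z+d_z)$, where

$$z+d_z=g(x)+g'(x)d_x-\frac{s}{1+\gamma s}(\lambda-\mu).$$

Thus $(x+d_x,\lambda)$ solves (30) if $s$ equals $s_*:=\theta\omega/(1-\gamma\theta\omega)$. For small $\omega$ we have $\theta\omega\le s_*\le2\theta\omega$.

*Step 2: an a priori bound.* For inequality constraints, bounds of the following kind appear in [8, Proposition 3] and [23, Proposition 2.1].

We claim that there is a constant $C_3$ with this property. For any fixed $C_4$ and $\theta_1$, and for $(x,\mu)$ close enough to $(\bar x,\bar\mu)$, every solution of (20) with $H=H_{s_1,s}$ and

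$$\|d\|\le C_4\omega,\qquad0\le s_1\le\theta_1\omega,\qquad\theta\omega\le s\le\theta_1\omega$$

satisfies $\|d\|\le C_3\omega$.

Below, the constants in $O_*(\cdot)$ may depend on $C_4$ and $\theta_1$, and those in $O(\cdot)$ may not. A term $O_*(\omega^{j+1})$ is at most $\omega^j$ in norm once the neighborhood is small enough.

Put $x^+=x+d_x$, $z^+=z+d_z$ and $\xi=\lambda-s_1d_z$. The three components of (20), together with Taylor's formula, give

$$\ell=sd_\mu=O_*(\omega^2),\qquad\xi\in N_K(z^+),\qquad\Psi(x^+,\xi)=O_*(\omega^2),\qquad g(x^+)-z^+=O_*(\omega^2).$$

By (29), and by (32) applied at $(x^+,\xi)$, we obtain $x^+-\bar x=O_*(\omega^2)$. Consequently,

$$d_x=\bar x-x+O_*(\omega^2)=O(\omega),\qquad d_z=g(\bar x)-z+O_*(\omega^2)=O(\omega).$$

Let $\hat\mu=\Pi_{\mathcal M}(\mu)$. Using (32) again, we have

$$\xi-\hat\mu=d_\mu+O(\omega),\qquad g'(\bar x)^\top(\xi-\hat\mu)=\Psi(\bar x,\xi)=O_*(\omega^2),$$

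$$z^+-g(\bar x)=g(x)+g'(x)d_x-sd_\mu-g(\bar x)=g'(\bar x)(x^+-\bar x)-sd_\mu+O(\omega^2).$$

Monotonicity of $N_K$ gives $\langle\xi-\hat\mu,\,z^+-g(\bar x)\rangle\ge0$. Hence

$$s\langle\xi-\hat\mu,d_\mu\rangle\le O_*(\omega^4)+O(\omega^2)\|\xi-\hat\mu\|.$$

Dividing by $s\ge\theta\omega$, we obtain $\|d_\mu\|^2\le O(\omega)\|d_\mu\|+O(\omega^2)$. Thus $d_\mu=O(\omega)$, which proves the claim.

*Step 3: existence and convergence.* Fix $a_0>\max\{2C_1,C_3\}$. With the constants of Proposition 2, set

$$C_4=\Lambda a_0,\qquad\theta_1=\max\{\theta_0a_0,\ C_2/\eta,\ 2\theta\}.$$

Proposition 2 with $a=a_0\omega$ provides a radius $R\in[a_0\omega,C_4\omega]$. By (33) and Proposition 3, $\deg H_{s,s}=1$ for $s=\theta_1\omega$.

Move $(s_1,s)$ along the segment from $(\theta_1\omega,\theta_1\omega)$ to $(0,s_*)$. Since $C_3\omega<R\le C_4\omega$, Step 2 excludes solutions of norm $R$. Hence $\deg H_{0,s_*}=1$. By Step 1, subproblem (30) has a solution whose step is at most $(1+\gamma s_*)R$. For small $\omega$ this is at most $c_\theta\omega$ with $c_\theta=2C_4$.

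Finally, by (29) and Taylor's formula, any solution of (30) with step at most $c\,\omega$ satisfies $\omega(y,\lambda)=O(\omega^2)$. Convergence and its rate now follow exactly as in the proof of Theorem 2. □

To compare with [8], let $K=\mathbb R^m_-$. Let $\mathcal I_+$ and $\mathcal I_0$ be the sets of active indices with $\bar\mu_i>0$ and $\bar\mu_i=0$, respectively, and put

$$P(h)=\sum_{i\in\mathcal I_+}\langle g_i'(\bar x),h\rangle^2+\sum_{i\in\mathcal I_0}\max\{0,\langle g_i'(\bar x),h\rangle\}^2.$$

The zero set of $P$ is the critical cone, so the second-order condition of [8] reads

$$\langle\Psi_x'(\bar x,\bar\mu)h,h\rangle>0\qquad\text{whenever }h\ne0\text{ and }P(h)=0.\tag{34}$$

**Proposition 4** *Let $K=\mathbb R^m_-$, and assume (28) and (34). Then the hypotheses of Theorem 4 hold for every sufficiently large $\gamma$.*

*Proof* By [8, Theorem 4], condition (34) implies the error bound (32) near $(\bar x,\bar\mu)$. In particular, nearby solutions of (27) have $x=\bar x$. We verify Proposition 1(c).

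Let $v=G(w)+(0,\xi,0)$ with $\xi\in N_K(z)$, and put $\zeta=g(x)-z$ and $\lambda=\mu+\gamma\zeta$. By (31), the vectors $\zeta$, $\mu-\xi$ and $\Psi(x,\mu)$ are all $O(\|v\|)$. Hence (29) and (32) give (10).

By (34) and compactness of the unit sphere, for large $\gamma$ there is $\alpha>0$ such that

$$\langle\Psi_x'(\bar x,\bar\mu)h,h\rangle+\tfrac\gamma2P(h)\ge\alpha\|h\|^2\qquad\forall\,h\in\mathbb R^n.\tag{35}$$

This is the usual Finsler-Debreu argument [19]. Fix such a $\gamma$. Let $\hat w=(\bar x,g(\bar x),\hat\mu)\in\Sigma$ and $h=x-\bar x$. Since $\langle\xi,z-g(\bar x)\rangle\ge0$, rearranging terms gives

$$\begin{aligned}\langle v,w-\hat w\rangle\ge{}&\langle\Psi(x,\hat\mu),h\rangle+\langle\lambda-\hat\mu,\ g'(x)h-g(x)+g(\bar x)\rangle\\&+\gamma\|\zeta\|^2-\langle\hat\mu,z-g(\bar x)\rangle.\end{aligned}$$

As $w$ and $\hat w$ tend to $\bar w$, the first line on the right equals $\langle\Psi_x'(\bar x,\bar\mu)h,h\rangle+o(\|h\|^2)$. The second line equals $\gamma\|\zeta\|^2+\sum_{i\in\mathcal I_+\cup\mathcal I_0}\hat\mu_i|z_i|$.

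For $i\in\mathcal I_+$ we have $\hat\mu_i\ge\gamma|z_i|$ near $\bar w$, so $\gamma\zeta_i^2+\hat\mu_i|z_i|\ge\frac\gamma2g_i(x)^2$. For $i\in\mathcal I_0$ we have $\zeta_i^2\ge\max\{0,g_i(x)\}^2$, because $z_i\le0$. The second line is therefore at least $\frac\gamma2P(h)+o(\|h\|^2)$. Now (35) gives (12). □

Thus Theorem 4 contains the quadratic convergence assertion of [8, Theorem 5]. That theorem also gives superlinear convergence when $F'$ and $g''$ are merely continuous, a case we have not treated. Our last example shows that the converse of Proposition 4 is false.

**Example 3** Let $F(x)=(x_1-3x_2,\ x_2)$, $g(x)=x_2^2$, $K=\mathbb R_-$ and $(\bar x,\bar\mu)=(0,0)$. The solutions of (27) are the points $(0,\mu)$ with $\mu\ge0$. The critical cone is $\mathbb R^2$, and the quadratic form in (34) is indefinite.

For $\gamma=0$, system (6) reads

$$x'=-\begin{bmatrix}1&-3\\0&1+2\mu\end{bmatrix}x,\qquad z'\in\mu-N_K(z),\qquad\mu'=x_2^2-z.$$

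While $\mu$ is small, $x$ decays exponentially. The pair $(z,\mu)$ follows a monotone system with equilibria $\{0\}\times\mathbb R_+$ and forcing term $x_2^2$. Its distance to any equilibrium therefore grows by at most $\int x_2^2\,dt=O(\|x(0)\|^2)$. So $\mu$ remains small, and (11) holds.

The matrix above is nonsingular for small $\mu$, so $\|x\|=O(\nu(w))$. The other two equations then give $|z|+\operatorname{dist}(\mu,\mathbb R_+)=O(\nu(w))$. Hence (10) holds, and Theorem 4 applies by Proposition 1(a).

## References

1. Bonnans, J.F.: Local analysis of Newton-type methods for variational inequalities and nonlinear programming. Applied Mathematics and Optimization **29**, 161–186 (1994)
2. Brézis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)
3. Charisopoulos, V., Davis, D.: A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611 (2022)
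4. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Mathematical Journal **84**, 497–540 (1996)
5. Dupuis, P., Nagurney, A.: Dynamical systems and variational inequalities. Annals of Operations Research **44**, 9–42 (1993)
6. Evens, B., Pas, P., Latafat, P., Patrinos, P.: Convergence of the preconditioned proximal point method and Douglas-Rachford splitting in the absence of monotonicity. arXiv:2305.03605 (2023)
7. Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
8. Fernández, D., Solodov, M.: Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. Mathematical Programming **125**, 47–73 (2010)
9. Fischer, A.: Local behavior of an iterative framework for generalized equations with nonisolated solutions. Mathematical Programming **94**, 91–124 (2002)
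10. Fischer, A., Herrich, M., Izmailov, A.F., Solodov, M.V.: Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions. Computational Optimization and Applications **63**, 425–459 (2016)
11. Goeleven, D., Brogliato, B.: Necessary conditions of asymptotic stability for unilateral dynamical systems. Nonlinear Analysis **61**, 961–1004 (2005)
12. Hager, W.W.: Stabilized sequential quadratic programming. Computational Optimization and Applications **12**, 253–273 (1999)
13. Hang, N.T.V., Sarabi, E.: Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems. arXiv:2610.13741 (2026)
14. Izmailov, A.F., Solodov, M.V.: Stabilized SQP revisited. Mathematical Programming **133**, 93–120 (2012)
15. Kelley, C.T., Keyes, D.E.: Convergence analysis of pseudo-transient continuation. SIAM Journal on Numerical Analysis **35**, 508–523 (1998)
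16. Krasnosel'skii, M.A., Zabreiko, P.P.: Geometrical Methods of Nonlinear Analysis. Springer, Berlin (1984)
17. Kuperberg, K., Reed, C.: A rest point free dynamical system on $\mathbb R^3$ with uniformly bounded trajectories. Fundamenta Mathematicae **114**, 229–234 (1981)
18. Kurdyka, K.: On gradients of functions definable in o-minimal structures. Annales de l'Institut Fourier **48**, 769–783 (1998)
19. Debreu, G.: Definite and semidefinite quadratic forms. Econometrica **20**, 295–300 (1952)
20. Lee, C.-p., Wright, S.J.: Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470 (2026)
21. Pennanen, T.: Local convergence of the proximal point algorithm and multiplier methods without monotonicity. Mathematics of Operations Research **27**, 170–191 (2002)
22. Wright, S.J.: Superlinear convergence of a stabilized SQP method to a degenerate solution. Computational Optimization and Applications **11**, 253–275 (1998)
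23. Wu, Y., Wang, Y., Hu, Y.: On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313 (2026)
24. Yamakawa, Y.: Superlinear and quadratic convergence of a stabilized sequential quadratic semidefinite programming method for nonlinear semidefinite programming problems. arXiv:2210.17169 (2022)
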